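# Capped Updates on Stale Rollouts: Gradient Reversal and an Implicit Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Group mass capping (GMC) stabilizes asynchronous GRPO by shrinking each group's importance-weighted gradient without turning it. Existing analyses bound the size of the resulting bias. We determine its direction. For long responses whose reward is decided by few tokens, we compute the limiting expected update of every regular capped weighting rule. All of these rules reverse the gradient once the current and behavior policies are far enough apart. For GMC with a large group size $G$, the reversal occurs at a unique KL divergence $\log G-(1+o(1))\sqrt{2\log G\log\log G}$, where the cap still removes a vanishing fraction of the importance mass. The reversal acts as a trust region. Under periodic policy refresh, the limiting dynamics increase the reward for every normalized step size. As that step size grows, the displacement per refresh converges to a TRPO step, although the learner uses neither a Fisher matrix nor a KL penalty. The same step is the terminal velocity of steady motion under a fixed rollout lag.

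## 1 Introduction

An asynchronous learner trains on responses sampled from older versions of its policy. Trajectory-level importance ratios correct this mismatch, but large ratios make the update noisy. He et al. (2026) study estimators that cap the average weighted ratio in each group. Among those that preserve the direction of each group's gradient, they select the one that keeps the most importance mass, and call it GMC-GRPO.

Their analysis treats the bias as an error of unknown direction. It is therefore informative only when the policy barely moves during one delay window. Capping matters most in the opposite regime, where the policies are several nats apart and the bias helps determine where training goes. This leads to the following question:

*GMC preserves the direction of every group's gradient. Does it preserve the direction of the expected gradient, and if not, where does it lead the learner?*

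We answer this question in a long-response limit. Our contributions are the following.

- **An exact formula for the bias.** The expected update is a combination of the true gradient and the gradient of the KL divergence from the behavior policy. The weighting rule enters only through two scalar functions (Theorem 1).
- **Gradient reversal.** Every regular capped rule reverses the gradient at large divergence. The critical divergence is independent of $G$ for individual clipping and is asymptotic to $\log G$ for GMC (Theorem 2).
- **Implicit natural gradient.** With periodic refresh and a large step size, plain stochastic gradient ascent follows the natural gradient. The weighting rule determines only the radius of the trust region (Theorem 3).
- **Terminal velocity.** With a fixed lag, steady progress per delay window saturates at the same natural-gradient step (Theorem 4).

**Related Work.** The closest work is He et al. (2026), which builds on TIC-GRPO (Pang et al., 2025). Doering et al. (2026) and Song et al. (2026) bound the norm of the bias for PPO and token-level GRPO. Song et al. also model training collapse, taking the sign of the feedback as an assumption.

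Natural gradients (Kakade, 2001) are known to arise from an explicit KL constraint or penalty (Schulman et al., 2015; Hsu et al., 2020). Hilton et al. (2021) speculated that PPO is best understood as a natural-gradient method. Arnal et al. (2025) and Cao et al. (2026) show that a low baseline makes updates *without* importance weights conservative. A related mechanism operates here, with the baseline made low by staleness itself.

The scale $\log G$ comes from the sample-size law for importance sampling of Chatterjee and Diaconis (2018). Log-normal ratios are a consequence of local asymptotic normality (Le Cam and Yang, 2000), and Cai et al. (2026) use them to model variance in LLM training. We know of no earlier derivation of the reversal, its location, or the resulting dynamics.

## 2 Preliminaries

### 2.1 Capped Weighting Rules

An autoregressive policy $\pi_\theta$, $\theta\in\mathbb R^d$, generates responses of length $T$, and a verifier gives rewards in $[0,R]$. At iteration $n$, the learner receives $B$ conditionally independent groups. Each group has a prompt $x$, drawn from a fixed distribution on a finite set, and $G\ge2$ independent responses from $\pi_{\theta_{n-\tau_n}}(\cdot\mid x)$. The update of He et al. (2026) is

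$$
\theta_{n+1}=\theta_n+\eta\hat g_n,\qquad
\hat g_n=\frac1{TBG}\sum_{\text{groups}}\sum_{i=1}^G w_i\rho_i\,\nabla\log\pi_{\theta_n}(y^i\mid x)\Big(r^i-\frac1{G-1}\sum_{j\ne i}r^j\Big).
$$

Here $\rho_i$ is the current-to-behavior likelihood ratio of the response $y^i$. Fix $\epsilon>0$ and put $c=1+\epsilon$. Their class of weights is defined by $0\le w_i\le1$ and $\frac1G\sum_iw_i\rho_i\le c$.

**Definition 1 (Regular rule).** A rule in this class is *regular* if:

1. the weights depend only on the ratios and are equivariant under permutations of the group;
2. all weights equal one when all ratios are at most one;
3. $W:=w_1\rho_1$, as a function of $\ell=(\log\rho_j)_{j\le G}$, is Lipschitz, and is $C^1$ outside a closed Lebesgue-null set.

Every regular rule satisfies $0\le W\le\min\{\rho_1,Gc\}$. With $\bar\rho=\frac1G\sum_j\rho_j$, the main examples are

$$
\text{GMC: } w_i=\min\{1,c/\bar\rho\},\qquad\quad \text{clipping: } w_i=\min\{1,(c/\rho_i)^p\},\quad 1\le p<\infty .
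$$

In both, $W$ is Lipschitz because it is bounded and $\log W$ is Lipschitz. The case $p=1$ is truncated importance sampling (Ionides, 2008). As $p\to\infty$, the weight tends to the indicator used by TIC-GRPO.

### 2.2 Long Responses

We let $T\to\infty$ with $d$, $G$ and the rule fixed. The policy and verifier may depend on $T$. The bounds below are uniform in $T$ and in the prompt, and all bounds and limits are locally uniform in $\theta$. Write $s_t=\nabla\log\pi_\theta(y_t\mid x,y_{<t})$ and $F_t=\mathbb E_\theta[s_ts_t^\top\mid x,y_{<t}]$.

**Assumption 1 (Fisher rate).** The first three derivatives of the token log-probabilities are bounded. There is a positive definite $C^1$ matrix function $F(\theta)$ such that, for each prompt, $\mathbb E_\theta\|\frac1T\sum_tF_t-F(\theta)\|\to0$.

**Assumption 2 (Few decisive tokens).** There are $C^2$ functions $J_x(\theta)$ and a nonincreasing summable sequence $(\delta_k)$ with the following property. For each $T$ and $x$, there are nested position sets $P_0\subset\dots\subset P_T$ with $|P_k|=k$, and $\sigma$-fields $\mathcal G_k$ on responses. For $t\notin P_k$, the function $\theta\mapsto\pi_\theta(y_t\mid x,y_{<t})$ is $\mathcal G_k$-measurable, and

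$$
\big|\mathbb E_\theta[r\mid\mathcal G_k]-J_x(\theta)\big|+\Big\|\operatorname{Cov}_\theta\Big(\sum_{t\in P_k}s_t,\ r\ \Big|\ \mathcal G_k\Big)-\nabla J_x(\theta)\Big\|\le\delta_k. \tag{1}
$$

The limiting objective is $J=\mathbb E_xJ_x$. In words, divergence accumulates over the whole response, while tokens outside the $k$ most important positions say little about the reward.

**Lemma 1 (Examples).** Consider a *window policy*, whose token probabilities are positive, are $C^3$ in $\theta$, and depend only on the last $M$ tokens. Suppose its stationary Fisher matrix is positive definite. Both assumptions hold in each of the following cases.

1. The prompt supplies the first window, and the verifier reads the prompt and the last window.
2. A fixed number of extra tokens, which the window policy skips, are inserted at arbitrary deterministic positions. They follow any fixed positive $C^3$ policy of the prompt and the earlier extra tokens, with the same parameter $\theta$. The verifier reads only the prompt and these tokens.

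## 3 Direction of the Bias and Gradient Reversal

Let the behavior parameter be $\theta$ and the current parameter be $\theta+h/\sqrt T$. Put

$$
g=\nabla J(\theta),\qquad F=F(\theta),\qquad a=\sqrt{h^\top Fh}.
$$

By the chain rule for KL divergence and Taylor's theorem, the trajectory divergence tends to $a^2/2$.

Let $Y_1,\dots,Y_G$ be independent standard normals, and let $\bar Y$ be the mean of $Y_2,\dots,Y_G$. Evaluate $W$ at $\ell_j=aY_j-a^2/2$ and define

$$
m(a)=\mathbb E\,W,\qquad q(a)=\mathbb E\big[W\,(Y_1-a)(Y_1-\bar Y)\big].
$$

The function $m$ is the expected retained mass, which GMC is designed to maximize.

**Theorem 1 (Limiting expected update).** Under Assumptions 1–2, for every regular rule, the conditional mean of $T\hat g_n$ converges locally uniformly in $(\theta,h)$ to

$$
U_\theta(h)=m(a)\,g-\big(m(a)-q(a)\big)\frac{\langle g,h\rangle}{a^2}\,Fh,\qquad U_\theta(0)=g. \tag{2}
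$$

Two consequences of (2) are

$$
\langle h,U_\theta(h)\rangle=q(a)\langle g,h\rangle,\qquad\text{and}\qquad U_\theta(h)=q(a)\,g\quad\text{if } Fh\in\mathbb Rg. \tag{3}
$$

Thus the sign of $q$ decides whether the learner extends the improvement it has made or undoes it. Without a cap, $m=q=1$. The next theorem shows that a cap always makes $q$ change sign.

**Theorem 2 (Gradient reversal).** Let $\mathcal Z=\{a>0:q(a)=0\}$.

(a) For every regular rule, $q(0)=1$ and $q(a)<0$ for all large $a$. The set $\mathcal Z$ is finite and nonempty.

(b) For clipping, $\mathcal Z$ is a single point $a^\star$, which does not depend on $G$.

(c) For GMC there is $G_0(\epsilon)$ such that, for $G\ge G_0$, $\mathcal Z$ is a single point $a^\star$ and $q'(a^\star)<0$. As $G\to\infty$,

$$
a^\star=\sqrt{2\log G}-\sqrt{\log\log G}+o(1),\qquad m(a^\star)\to1 .
$$

The critical divergence $D^\star=(a^\star)^2/2$ of GMC is therefore $\log G-(1+o(1))\sqrt{2\log G\log\log G}$. Along the direction $F^{-1}g$, the bias at this divergence cancels the entire gradient, even though almost no mass has been removed.

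**Remark 1 (Role of the baseline).** When $\langle g,h\rangle>0$, the leave-one-out baseline lies below the current policy's value. Exact importance sampling is insensitive to this offset, but capped importance sampling is not. With the baseline $J_x(\theta+h/\sqrt T)$, formula (2) holds with $q$ replaced by $\mathbb E[W(Y_1-a)^2]>0$, and there is no reversal (Appendix B).

## 4 Analysis of the Training Dynamics

We now study the stochastic iterates under Assumptions 1–2, for a regular rule and delays of size $\tau$. Fix a normalized step size $\kappa>0$ and let

$$
T\to\infty,\qquad\tau\to\infty,\qquad\eta=\frac{\kappa\sqrt T}{\tau},\qquad\frac{B\tau}{T\log T}\to\infty. \tag{4}
$$

The last condition gives each delay window enough groups to average out the noise. In this regime, the fourth-order delay term in the explicit bound of He et al. (2026) has order $T^3\eta^4\tau^4=\kappa^4T^5$ and diverges.

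When $g\ne0$, define the unit natural gradient

$$
N(\theta)=\frac{F^{-1}g}{\sqrt{g^\top F^{-1}g}} .
$$

The vector $aN(\theta)$ is the TRPO step with KL radius $a^2/2$: it maximizes $\langle g,h\rangle$ subject to $h^\top Fh\le a^2$.

### 4.1 Periodic Refresh

Let $\tau_n=n\bmod\tau$. Let $H_\kappa(\theta)$ be the value at time $\kappa$ of the solution of $\dot h=U_\theta(h)$, $h(0)=0$. Let $\vartheta_\kappa$ solve $\dot\vartheta=H_\kappa(\vartheta)$, $\vartheta(0)=\theta_0$.

**Theorem 3 (Implicit trust region).**

(a) Under (4), $\theta_{\tau\lfloor u\sqrt T\rfloor}\to\vartheta_\kappa(u)$ in probability, uniformly on each interval $[0,u_1]$ on which $\vartheta_\kappa$ exists.

(b) Suppose $\nabla J(\theta)\ne0$. For every $\kappa>0$,

$$
\langle\nabla J(\theta),H_\kappa(\theta)\rangle>0,\qquad\|H_\kappa(\theta)\|\le\frac{\max\mathcal Z}{\sqrt{\lambda_{\min}(F(\theta))}} .
$$

Moreover, $\lim_{\kappa\to\infty}H_\kappa(\theta)=aN(\theta)$ for some $a\in\mathcal Z$.

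(c) Suppose $\mathcal Z=\{a^\star\}$. As $\kappa\to\infty$, $\vartheta_\kappa$ converges to the solution of

$$
\dot\vartheta=a^\star N(\vartheta),\qquad\vartheta(0)=\theta_0,
$$

uniformly on each interval $[0,u_1]$ on which this solution exists with $\nabla J\ne0$.

### 4.2 Fixed Lag

Now let $\tau_n=\min\{n,\tau\}$. Evaluate $g\ne0$, $F$, $N$ and $U$ at $\theta_0$. Lemma 3 in Appendix D shows that $\sqrt T(\theta_{\lfloor t\tau\rfloor}-\theta_0)$ converges to the solution of

$$
\dot X(t)=\kappa\,U\big(X(t)-X(t-1)\big),\qquad X(t)=0\ \text{ for }t\le0. \tag{5}
$$

The vector $h(t)=X(t)-X(t-1)$ measures both the staleness of the data and the progress made in the last delay window. It satisfies $h(t)=\kappa\int_{t-1}^tU(h(u))\,du$ for $t\ge1$. The constant velocities that increase the reward form the set

$$
\mathcal E_\kappa=\{h:\ h=\kappa U(h),\ \langle g,h\rangle>0\}.
$$

**Theorem 4 (Terminal velocity).**

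(a) For every $\kappa$, the set $\mathcal E_\kappa$ is nonempty and its points satisfy $a<\max\mathcal Z$. Their distance from $\{aN:a\in\mathcal Z\}$ tends to zero uniformly as $\kappa\to\infty$.

(b) If the rule is clipping, or if $g$ is an eigenvector of $F$, then $\operatorname{dist}(h(t),\mathcal E_\kappa)\to0$ as $t\to\infty$.

(c) For GMC with $G\ge G_0$ and all large $\kappa$, the set $\mathcal E_\kappa$ is a single point. It is linearly stable: the linearized equation for $h$ has no mode $e^{zt}$ with $\operatorname{Re}z\ge0$.

### 4.3 Proof Outline and Comparison with Clipping

The signal in Theorem 1 is smaller than the fluctuations by a factor $\sqrt T$, so a central limit theorem alone cannot detect it. We first delete tokens one at a time, which reduces the expected update to the effect of finitely many decisive tokens. The remaining tokens then act as Gaussian noise. For Theorem 2, we write GMC as individual clipping at a random threshold of order $Gc$. For Theorem 3, we show that $U$ is a positive multiple of a gradient field, and that its improving equilibria are TRPO steps.

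Theorems 2 and 3 also compare the rules exactly. At large step sizes, clipping and GMC with $G\ge G_0$ trace the *same curve* in parameter space. For a fixed threshold, GMC traverses it faster by a factor $\Theta(\sqrt{\log G})$. Raising the step size further changes neither limiting speed.

## 5 Conclusions and Limitations

For long responses with few decisive tokens, capping and a stale baseline together create a trust region. Its geometry is the Fisher metric for every regular rule, and its radius is set by a zero of one explicit Gaussian integral.

The results are limit theorems, with $T\to\infty$ taken before $\kappa$ or $G$ grows. They concern plain gradient steps, a fixed response length, and a Fisher rate shared by all prompts. They do not cover AdamW, lengths correlated with reward, or the discontinuous TIC-GRPO weight itself, and we report no experiments. Two questions remain open for GMC: uniqueness of the zero for small $G$, and global convergence of $h(t)$ under a fixed lag when $g$ is not an eigenvector of $F$.

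## References

- C. Arnal et al. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. 2025.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- Z. Cai et al. Trajectory-aware policy optimization: Closing the state distribution gap in long-horizon LLM RL. arXiv:2610.13020, 2026.
- H. Cao, Y. Yuan and T. Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.
- K. L. Cooke and J. A. Yorke. Some equations modelling growth processes and gonorrhea epidemics. *Math. Biosci.* 16, 1973.
- L. Doering et al. Towards convergence of PPO: An approximate ascent approach. arXiv:2602.03386, 2026.
- D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
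- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
- Q. He, R. Jin, J. Luo, S. Zou and Y. Liang. Asynchronous LLM post-training: Group-mass capping and convergence analysis. arXiv:2610.01896, 2026.
- J. Hilton, K. Cobbe and J. Schulman. Batch size-invariance for policy optimization. arXiv:2110.00641, 2021.
- C. C.-Y. Hsu, C. Mendler-Dünner and M. Hardt. Revisiting design choices in proximal policy optimization. arXiv:2009.10897, 2020.
- E. L. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.* 17, 2008.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- H. J. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, 2003.
- L. Le Cam and G. L. Yang. *Asymptotics in Statistics.* Springer, 2000.
- L. Pang, J. Luo and R. Jin. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833, 2025.
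- J. Schulman et al. Trust region policy optimization. *ICML*, 2015.
- J. Song et al. Scaling laws for collapse in asynchronous GRPO. arXiv:2607.01083, 2026.

## Appendix A. Technical Preliminaries

We use three published results.

- **Martingale CLT** (Hall and Heyde, 1980). Consider a triangular array of uniformly bounded martingale differences whose average conditional covariance tends in probability to a constant matrix $F$. Then $T^{-1/2}$ times the row sum converges in law to $\mathcal N(0,F)$.
- **Freedman's inequality** (1975). Suppose a real martingale starts at zero, has increments bounded by $L$, and has total conditional variance at most $v$. Its absolute value ever reaches $\delta$ with probability at most $2\exp(-\delta^2/(2v+2L\delta))$.
- **Brascamp–Lieb inequality** (1976). Under a density proportional to $e^{-\ell^2/(2a^2)}$ times a log-concave function, $\operatorname{Var}f\le a^2\,\mathbb E(f')^2$.

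We also use the Gaussian tilting identities. For $Y$ standard normal and $\rho=e^{aY-a^2/2}$,

$$
\mathbb E[\rho f(Y)]=\mathbb Ef(Y+a),\qquad\mathbb E[\sqrt\rho\,f(Y)]=e^{-a^2/8}\,\mathbb Ef(Y+a/2). \tag{6}
$$

**Lemma 2 (Regularity).** The functions $m$ and $q$ are locally Lipschitz on $[0,\infty)$, real-analytic on $(0,\infty)$, and $O((1+a^2)e^{-a^2/8})$. Also $m>0$ and $m(0)=q(0)=1$. The field $U_\theta(h)$ is locally Lipschitz in $(\theta,h)$, and is bounded in $h$ locally uniformly in $\theta$.

*Proof.* The functions are locally Lipschitz because $W$ is bounded and Lipschitz. Written as integrals over $\ell$, they depend on $a$ only through a Gaussian density and rational factors, so they are analytic. The decay follows from $W\le\sqrt{Gc\rho_1}$ and (6). Condition 2 of Definition 1 gives $m>0$ and the values at zero.

The vector $\langle g,h\rangle Fh/a^2$ is homogeneous of degree zero in $h$. It is bounded, its $\theta$-derivative is bounded, and its $h$-derivative is $O(1/\|h\|)$. Since $|m-q|\le Ca$ near zero, the claims about $U$ follow. ∎

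*Proof of Lemma 1.* The windows form a finite Markov chain whose $M$-step transition probabilities are bounded below. The chain therefore approaches its stationary law $\nu_\theta$ at a rate $C\zeta^n$ with $\zeta<1$. By Cramer's rule, $\nu_\theta$ is $C^3$. The covariances of the $F_t$ decay geometrically, which gives Assumption 1.

In case 2, order the $k_0$ extra positions first. For $k\ge k_0$, let $\mathcal G_k$ be generated by the window tokens. These are independent of the extra tokens, so the left side of (1) is zero. For $k<k_0$, take the full $\sigma$-field, for which the left side is bounded.

In case 1, let $P_k$ be the last $k$ positions and $\mathcal G_k=\sigma(y_{\le T-k})$. Let $V_k(z)$ be the expected reward $k$ steps after window $z$, and put $J_x=\nu_\theta(r)$. The conditional mean and covariance in (1) are $V_k$ and $\nabla V_k$, evaluated at the window at time $T-k$. We have $|V_k-J_x|\le C\zeta^k$ and

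$$
\nabla V_k(z)=\sum_{n=0}^{k-1}\mathbb E_zf_n(z_{k-1-n}),\qquad f_n(z):=\mathbb E_z\big[s_1(V_n(z_1)-J_x)\big]=O(\zeta^n).
$$

Hence $\nabla V_k=\sum_{n\ge0}\nu_\theta(f_n)+O((k+1)\zeta^k)$. The convergence is locally uniform in $\theta$, so the limit is $\nabla J_x$. Thus (1) holds with $\delta_k=C\zeta^{k/2}$. ∎

## Appendix B. The Limiting Expected Update

*Proof of Theorem 1.* Formula (2) is linear in $g$, so we may fix the prompt. Since $U$ is continuous, it suffices to consider arbitrary sequences $\theta_T\to\theta$ and $h_T\to h$.

Write the first advantage as $A=\sum_j\gamma_jr^j$, where $\gamma_1=1$ and $\gamma_j=-1/(G-1)$ for $j\ge2$. Let $\ell^{(k)}\in\mathbb R^G$ be the log-ratios with the positions in $P_k$ omitted. Put

$$
S^{(k)}=T^{-1/2}\sum_{t\notin P_k}\nabla\log\pi_{\theta_T+h_T/\sqrt T}(y_t^1\mid x,y^1_{<t}),\qquad\Psi_k=W(\ell^{(k)})\,S^{(k)}.
$$

By exchangeability, the expected update is $\sqrt T\,\mathbb E[\Psi_0A]$. Below, $\mathcal G_k$ denotes the product $\sigma$-field of the $G$ responses.

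*Step 1: unimportant tokens.* Behavior scores are bounded martingale differences, and current scores differ from them by $O(T^{-1/2})$. Hence $\mathbb E\|S^{(k)}\|^2\le C$.

The difference $\Psi_n-\Psi_{n+1}$ is $\mathcal G_n$-measurable and has norm at most $CT^{-1/2}(1+\|S^{(n)}\|)$. Since $\sum_j\gamma_j=0$, (1) gives $|\mathbb E[A\mid\mathcal G_n]|\le2\delta_n$. Telescoping to $\Psi_T=0$ yields

$$
\sqrt T\,\|\mathbb E[\Psi_kA]\|\le C\sum_{n\ge k}\delta_n. \tag{7}
$$

*Step 2: Gaussian limit.* Fix $k$. The Hessian of a token log-probability has conditional mean $-F_t$, so the average Hessian tends to $-F$ in probability. Taylor's theorem and the martingale CLT give $(\ell^{(k)},S^{(k)})\Rightarrow(\ell,S)$, where

$$
\ell_j=\langle h,Z_j\rangle-a^2/2,\qquad S=Z_1-Fh,
$$

and the $Z_j$ are independent $\mathcal N(0,F)$ vectors.

*Step 3: decisive tokens.* Let $\xi_j$ be the sum over $P_k$ of the behavior scores of response $j$. Set $\partial_jW=0$ on the exceptional set of Definition 1. We claim that

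$$
\sqrt T(\Psi_0-\Psi_k)=W(\ell^{(k)})\,\xi_1+S^{(k)}\sum_j\partial_jW(\ell^{(k)})\langle h,\xi_j\rangle+o_{L^1}(1). \tag{8}
$$

Indeed, $\sqrt T(S^{(0)}-S^{(k)})=\xi_1+o(1)$ and $\sqrt T(\ell^{(0)}_j-\ell_j^{(k)})=\langle h,\xi_j\rangle+o(1)$, uniformly over responses. If $h\ne0$, then $\ell$ has a density, so $W$ is almost surely $C^1$ near $\ell$. The error in (8) therefore tends to zero in probability. If $h=0$, the Lipschitz property gives the same conclusion. In both cases the error is at most $Ck(1+\|S^{(k)}\|)$, so it also tends to zero in $L^1$.

The responses remain independent given $\mathcal G_k$. Therefore

$$
\mathbb E[\xi_jA\mid\mathcal G_k]=\gamma_j\operatorname{Cov}(\xi_j,r^j\mid\mathcal G_k)+\mathbb E[\xi_j\mid\mathcal G_k]\,\mathbb E[A\mid\mathcal G_k]=\gamma_j\nabla J_x(\theta_T)+O(k\delta_k).
$$

Here $k\delta_k\to0$, because $(\delta_k)$ is nonincreasing and summable. Multiply (8) by $A$, condition on $\mathcal G_k$, and take expectations. Letting $T\to\infty$ and then $k\to\infty$, and using (7), we obtain

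$$
\sqrt T\,\mathbb E[\Psi_0A]\to m(a)\,g+\langle g,h\rangle\,\mathbb E\Big[S\sum_j\gamma_j\partial_jW\Big]. \tag{9}
$$

*Step 4: evaluation.* For $h=0$ the limit is $g$. Otherwise, put $Y_j=\langle h,Z_j\rangle/a$, so that $\mathbb E[S\mid Y]=(Y_1-a)Fh/a$. Gaussian integration by parts gives

$$
q(a)=\sum_j\gamma_j\mathbb E[Y_j(Y_1-a)W]=m(a)+a\,\mathbb E\Big[(Y_1-a)\sum_j\gamma_j\partial_jW\Big].
$$

Substituting into (9) proves (2). ∎

For Remark 1, the same proof applies to $A=r^1-J_x(\theta_T)$ with $\gamma=(1,0,\dots,0)$. It gives $q=\mathbb E[W(Y_1-a)Y_1]$. Moving the baseline to the current value adds $-\langle g,h\rangle\mathbb E[WS]$ to the limit. This subtracts $a\,\mathbb E[W(Y_1-a)]$ from $q$, as claimed.

## Appendix C. Location of the Reversal

*Proof of Theorem 2(a).* The integrand of $q$ can be positive only if $Y_1>a$ or $Y_1<\bar Y$. By $W\le\sqrt{Gc\rho_1}$ and (6), these events contribute $o(e^{-a^2/8})$ as $a\to\infty$.

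Now consider the event that $a/2-1/a\le Y_1\le a/2$ and $|Y_j|\le1$ for all $j\ge2$. Its probability is at least $c_Ge^{-a^2/8}/a$ for some $c_G>0$. For large $a$, all ratios are at most one on this event, so $W=\rho_1\ge1/e$. Also $(Y_1-a)(Y_1-\bar Y)\le-a^2/8$ there. The event contributes at most $-c_G\,a\,e^{-a^2/8}/(8e)$, which outweighs the positive part.

Thus $q<0$ for large $a$. Since $q(0)=1$, the zeros form a nonempty compact subset of $(0,\infty)$. This set is finite by analyticity. ∎

*Proof of Theorem 2(b).* Here $w_1=\omega(\ell_1)$ with $\omega$ log-concave, and the term containing $\bar Y$ has mean zero. For $z$ standard normal, (6) gives

$$
m=\mathbb E\,\omega(az+a^2/2),\qquad q=\mathbb E[\omega(az+a^2/2)\,z(z+a)].
$$

Neither depends on $G$. Integration by parts gives $q=m+am'=(am)'$. Moreover,

$$
am(a)=\frac{e^{-a^2/8}}{\sqrt{2\pi}}\int\omega(\ell)\,e^{\ell/2-\ell^2/(2a^2)}\,d\ell .
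$$

Let $M_2(a)$ be the second moment of the density proportional to this integrand. Logarithmic differentiation gives

$$
\frac{q(a)}{a^2m(a)}=\frac{M_2(a)}{a^4}-\frac14 .
$$

By Brascamp–Lieb, $M_2'=\operatorname{Var}(\ell^2)/a^3\le4M_2/a$. The right side is therefore nonincreasing, so $\mathcal Z$ is an interval. By part (a), it is a single point. ∎

*Proof of Theorem 2(c).* Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Throughout, $G$ is large and constants depend only on $\epsilon$. Put

$$
\lambda=\log(Gc),\qquad t_0=\frac\lambda a-\frac a2,\qquad b=t_0+a\ge\sqrt{2\lambda},\qquad u_j=\frac{\rho_j}{Gc},\qquad\sigma=\sum_{j\ge2}u_j .
$$

*Step 1: a random threshold.* Let $V$ be an independent uniform variable on $(0,1)$. The GMC weight is the probability over $V$ that $u_1\le1/V-\sigma$. Put $s=\log(1/V-\sigma)$, with $s=-\infty$ if the argument is nonpositive, and put $t=t_0+s/a$.

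After tilting $Y_1$ to $z+a$ by (6), the event $u_1\le1/V-\sigma$ becomes $z\le t$. Integrating over $z$ gives

$$
m=\mathbb E\,\Phi(t),\qquad q=\mathbb E\,\psi,\qquad\psi(a,s):=\Phi(t)-(t+a-\bar Y)\phi(t), \tag{10}
$$

where $\psi=0$ at $s=-\infty$. Given $Y_2,\dots,Y_G$, the law of $s$ restricted to $\mathbb R$ has density

$$
e^s(e^s+\sigma)^{-2}\,\mathbf 1\{e^s+\sigma\ge1\}\le e^{-|s|}. \tag{11}
$$

Since $\mathbb E\sigma\le1$, Jensen's inequality gives $\mathbb P(s\ge0)=\mathbb E(1+\sigma)^{-1}\ge\frac12$. Markov's inequality gives $\mathbb P(\sigma\le2)\ge\frac12$, so $\mathbb P(0\le s\le1)\ge1/(18e)$. In particular, $m\ge\frac14$ whenever $t_0\ge0$.

*Step 2: a two-sided estimate.* Suppose $a\ge\sqrt\lambda$. Then $|t_0|\le a/2$, so

$$
\phi(t)\le\phi(t_0)e^{|s|/2}\ \text{ for all }s,\qquad\phi(t)\ge\phi(t_0)/e\ \text{ for }s\in[0,1]. \tag{12}
$$

Hence $\mathbb E\phi(t)\asymp\phi(t_0)$ and $\mathbb E[|s/a-\bar Y|\phi(t)]=O(\phi(t_0))$. Since $t+a=b+s/a$ and $b$ is large, (10) gives

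$$
m-q\asymp b\,\phi(t_0). \tag{13}
$$

*Step 3: location of the zeros.* First let $a\ge\sqrt{2\lambda}$, so that $t_0\le0$. The concave function $\log\Phi$ has slope at most $1+|t_0|\le3a/4$ at $t_0$. Thus $\Phi(t)\le\Phi(t_0)e^{3|s|/4}$, and (11) gives $m\le8\Phi(t_0)=O(\phi(t_0))$. By (13), $q<0$.

Next let $0<a\le\sqrt\lambda$. The event $-\infty<s<-\lambda/4$ has conditional probability at most $e^{-\lambda/4}$. When $s\ge-\lambda/4$, we have $t\ge\sqrt\lambda/4$. Thus $m-q\to0$ uniformly on this range, and $q>0$.

Every zero therefore lies between $\sqrt\lambda$ and $\sqrt{2\lambda}$. There $\frac14\le m\le1$ and $b\asymp a$. At a zero, (13) forces

$$
a\,\phi(t_0)\asymp1,\qquad\text{so}\qquad t_0^2=\log\lambda+O(1). \tag{14}
$$

The expansion of $a^\star$ follows from $a=\sqrt{2\lambda+t_0^2}-t_0$. In the remaining steps, $a$ is a zero.

*Step 4: retained mass.* By (6), (12) and (14),

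$$
G\,\mathbb E\min\{u_2^2,1\}=\frac1{ca}\int e^{-|v|}\phi(t_0+v/a)\,dv=O(a^{-2}).
$$

Put $\sigma_0=(1+1/c)/2<1$. The event $\sigma>\sigma_0$ equals the event $\sum_{j\ge2}\min\{u_j,1\}>\sigma_0$. This sum has mean at most $1/c$, so Chebyshev's inequality gives

$$
\mathbb P(\sigma>\sigma_0)=O(a^{-2}). \tag{15}
$$

On the complement, $s\ge\log(1-\sigma_0)$. Since $t_0\to\infty$, it follows that $m\to1$.

*Step 5: uniqueness.* Write $q(a)=\mathbb E\,I(a,\sigma(a))$, where

$$
I(a,\sigma)=\int_{(1-\sigma)_+}^\infty\psi(a,\log v)\,(v+\sigma)^{-2}\,dv .
$$

The function $I$ is $C^1$. Locally in $a$, its derivatives are bounded by a multiple of $1+|\bar Y|$. We may therefore differentiate under the expectation:

$$
q'=\mathbb E\,\partial_a\psi+\mathbb E[\sigma'\,\partial_\sigma I],\qquad\sigma'=\sum_{j\ge2}u_j(Y_j-a).
$$

For the first term, $\partial_at=-(t+a)/a$ gives

$$
\partial_a\psi=-\Big[1+\frac{t(t+a)(t+a-\bar Y)}a\Big]\phi(t)=-\Big[\frac{t_0b^2}a+O\big(t_0(1+|s|)^3(1+|\bar Y|)\big)\Big]\phi(t).
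$$

By (11), (12) and (14), $\mathbb E\,\partial_a\psi\le-c_1t_0$ for some $c_1>0$.

For the second term,

$$
\partial_\sigma I=\psi(a,\log(1-\sigma))\,\mathbf 1\{\sigma<1\}-2\int_{(1-\sigma)_+}^\infty\psi(a,\log v)\,(v+\sigma)^{-3}\,dv.
$$

By (12) and (14), $|\psi|\le C(1+|\bar Y|)(1+|s|)e^{|s|/2}$. Use this bound in the integral, and in the boundary term when $\sigma\le\sigma_0$. Otherwise use $|\psi|\le C(1+a+|\bar Y|)$. This gives

$$
|\partial_\sigma I|\le C\big(1+|\bar Y|+a\,\mathbf 1\{\sigma_0<\sigma<1\}\big).
$$

Tilting $Y_j$ in each summand of $\sigma'$ shows that $\mathbb E[(1+|\bar Y|)|\sigma'|]=O(1+a/G)=O(1)$. The inequality $|v|\le a+v^2/a$, together with (15), gives

$$
a\,\mathbb E\big[|\sigma'|\,\mathbf 1\{\sigma_0<\sigma<1\}\big]\le a^2\,\mathbb P(\sigma>\sigma_0)+\mathbb E\sum_{j\ge2}u_j(Y_j-a)^2=O(1).
$$

Hence $q'(a)\le-c_1t_0+O(1)<0$ at every zero, and there can be only one. ∎

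## Appendix D. From the Expected Update to the Dynamics

The following lemma is an instance of the ODE method of stochastic approximation (Kushner and Yin, 2003). By Lemma 2, equation (5) has a unique global solution.

**Lemma 3 (Fluid limit).** Assume (4) and a fixed lag, and put $X_n=\sqrt T(\theta_n-\theta_0)$. For all $t_1,\delta>0$, uniformly over $\theta_0$ in a compact set,

$$
\mathbb P\Big(\max_{n\le t_1\tau}\|X_n-X(n/\tau)\|>\delta\Big)=o(1/T).
$$

*Proof.* On $[0,t_1]$ we have $\|X\|\le R_0:=\kappa t_1\sup\|U\|$. Stop the iterates at the first $n$ with $\|X_n\|>R_0+1$. Before this time, Theorem 1 shows that $X_{n+1}-X_n$ has conditional mean

$$
\frac\kappa\tau\Big[U_{\theta_0}\big(X_n-X_{(n-\tau)_+}\big)+o(1)\Big],
$$

with a uniform error.

One group contributes a vector of norm at most $CT/(B\tau)$. By Step 1 of Appendix B, its conditional second moment is at most $CT/(B\tau)^2$. There are at most $t_1B\tau$ groups. By Freedman's inequality in each coordinate, the centered partial sums exceed a fixed $\delta'$ in norm with probability at most $2d\exp(-c'B\tau/T)=o(1/T)$.

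Outside this event, the discrete Gronwall inequality gives $\|X_n-X(n/\tau)\|\le C(\delta'+o(1))$, up to and including the stopping time. For small $\delta'$ this rules out stopping and proves the claim. ∎

*Proof of Theorem 3.* (a) Each period has the law of the first $\tau$ steps of the fixed-lag process started at that period's initial parameter. Also $X(1)=H_\kappa(\theta_0)$. Fix $\delta>0$ and a compact neighborhood of $\vartheta_\kappa([0,u_1])$. By Lemma 3 and a union bound, with probability tending to one,

$$
\big\|\sqrt T(\theta_{(k+1)\tau}-\theta_{k\tau})-H_\kappa(\theta_{k\tau})\big\|\le\delta
$$

for all $k\le u_1\sqrt T$ before the refreshed iterates leave the neighborhood. This is a perturbed Euler scheme for the locally Lipschitz field $H_\kappa$. Since $\delta$ is arbitrary, Gronwall's inequality proves the claim.

(b) Define

$$
Q(a)=\int_0^a\frac{m(v)-q(v)}{v\,m(v)}\,dv,\qquad\mathcal S_\theta(h)=\langle g,h\rangle\,e^{-Q(a)}.
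$$

The integrand is bounded near zero by Lemma 2. Differentiation gives

$$
\nabla\mathcal S_\theta(h)=\frac{e^{-Q(a)}}{m(a)}\,U_\theta(h).
$$

Thus $\mathcal S_\theta$ is nondecreasing along $\dot h=U_\theta(h)$. Its initial derivative is $\|g\|^2>0$, so $\langle g,h\rangle>0$ at all positive times. By (3), $\|h\|$ decreases whenever $a>\max\mathcal Z$. This proves both inequalities.

By LaSalle's invariance principle, the limit set of the trajectory is connected, and its points satisfy $U_\theta(h)=0$ and $\mathcal S_\theta(h)>0$. At such a point, (3) gives $q(a)=0$. Then (2) gives $g=\langle g,h\rangle Fh/a^2$, that is, $h=aN$. Since $\mathcal Z$ is finite, the trajectory converges.

(c) By Cauchy–Schwarz, $\mathcal S_\theta(h)\le\sqrt{g^\top F^{-1}g}\;ae^{-Q(a)}$, with equality only at $h=aN$. Also $(\log(ae^{-Q}))'=q/(am)$. Hence $a^\star N(\theta)$ is the unique maximizer of $\mathcal S_\theta$.

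By (b), the continuous functions $\theta\mapsto\mathcal S_\theta(H_\kappa(\theta))$ increase to the continuous function $\max_h\mathcal S_\theta(h)$. By Dini's theorem, this convergence is uniform on compact subsets of $\{\nabla J\ne0\}$. Since $H_\kappa$ is bounded there and the maximizer is unique, $H_\kappa\to a^\star N$ uniformly on such sets. The field $N$ is locally Lipschitz, so Gronwall's inequality finishes the proof. ∎

*Proof of Theorem 4.* (a) Let $\Pi$ be the projection onto the half-space $\langle g,h\rangle\ge0$. The bounded continuous map $h\mapsto\Pi(\kappa U(h))$ has a fixed point by Brouwer's theorem. If $\langle g,h\rangle=0$ at this point, then $U(h)=mg$ and $h=\kappa mg$, a contradiction. So the fixed point is interior and lies in $\mathcal E_\kappa$.

For $h\in\mathcal E_\kappa$, (3) gives $\|h\|^2=\kappa q(a)\langle g,h\rangle$. Hence $q(a)>0$ and $a<\max\mathcal Z$. Any limit point as $\kappa\to\infty$ satisfies $U(h)=0$ and $\langle g,h\rangle\ge0$. The inequality is strict, since otherwise $U(h)=mg\ne0$. As in Theorem 3(b), $h=aN$ with $a\in\mathcal Z$.

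(b) The equation for $h$ is of the type studied by Cooke and Yorke (1973). Put

$$
\mathcal P(h)=\langle g,h\rangle\,\frac1a\int_0^aq(v)\,dv,\qquad\mathcal P(0)=0 .
$$

For clipping, $q=(am)'$, so $\mathcal P=m(a)\langle g,h\rangle$ and $\nabla\mathcal P=U$. If $g$ is an eigenvector of $F$, the solution stays on the line $\mathbb Rg$, where $\nabla\mathcal P=q(a)g=U$.

In both cases define

$$
\mathcal L(t)=\kappa\mathcal P(h(t))-\frac12\int_{t-1}^t\|\dot X(u)\|^2\,du .
$$

Since $\kappa\nabla\mathcal P(h(t))=\dot X(t)$, for almost every $t>0$ we have

$$
\dot{\mathcal L}=\langle\dot X(t),\dot X(t)-\dot X(t-1)\rangle-\tfrac12\|\dot X(t)\|^2+\tfrac12\|\dot X(t-1)\|^2=\tfrac12\|\dot h(t)\|^2 .
$$

As $\mathcal L(0)=0$ and $\dot h(0+)=\kappa g$, it follows that $\kappa\mathcal P(h(t))\ge\mathcal L(t)>0$ for $t>0$. Hence $\langle g,h(t)\rangle$ stays positive. Since $\mathcal L$ is nondecreasing, $\langle g,h\rangle$ is also positive at every limit point.

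Because $\|h\|\le\kappa\sup\|U\|$, the function $\mathcal L$ is bounded above, so $\int_0^\infty\|\dot h\|^2<\infty$. The oscillation of $h$ on $[t-1,t]$ therefore tends to zero. The integral equation then gives $h(t)-\kappa U(h(t))\to0$, so every limit point lies in $\mathcal E_\kappa$.

(c) Put $\beta(h)=(m-q)\langle g,h\rangle/a^2$. By (2), the Jacobian $DU(h)$ is $-\beta F$ plus a linear combination of outer products of the vectors $g$ and $Fh$.

At $h^\star=a^\star N$, the vector $Fh^\star$ is parallel to $g$. Hence $DU(h^\star)=-\beta F+\alpha gg^\top$ for a scalar $\alpha$, with $\beta>0$. This symmetric matrix is negative definite on $g^\perp$. By (3), it maps $N$ to $q'(a^\star)g$, so it is negative on $N$ and has no cross terms between $N$ and $g^\perp$. It is therefore negative definite. Part (a) and the implicit function theorem show that, for large $\kappa$, $\mathcal E_\kappa=\{h_\kappa\}$ with $h_\kappa\to h^\star$.

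Let $K=\operatorname{span}\{g,Fg,F^2g,\dots\}$. Since $h_\kappa=m\,(\kappa^{-1}\mathrm{Id}+\beta F)^{-1}g\in K$, the matrix $DU(h_\kappa)$ preserves $K$ and $K^\perp$. On $K^\perp$ it equals $-\beta F$. On $K$ it tends to the restriction of $DU(h^\star)$, which is symmetric with cyclic vector $g$ and so has simple eigenvalues. A real matrix close to this restriction has real negative eigenvalues.

Thus, for large $\kappa$, every eigenvalue of $\kappa DU(h_\kappa)$ has the form $-\mu$ with $\mu>0$. A mode $e^{zt}$ of the linearized equation requires $1=-\mu\int_0^1e^{-zu}\,du$ for one such $\mu$. This fails at $z=0$. For $z\ne0$ it reads $z+\mu=\mu e^{-z}$. If $\operatorname{Re}z\ge0$, then $|z+\mu|>\mu\ge|\mu e^{-z}|$, so there is no such mode. ∎
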